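# A penalized damped Gauss-Newton method for feasible $P_*$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for damped Gauss-Newton methods applied to the nonlinear complementarity problem usually assume an accumulation point or bounded level sets. We remove this assumption for Dong's nonmonotone method by running it on the penalized Fischer-Burmeister function. The damping parameter is bounded and is at least a multiple of a power $\sigma\ge0$ of the residual. If the mapping is a continuously differentiable $P_*$-function on $\mathcal R^n$ and the problem is merely feasible, then the residual tends to zero from every starting point. If in addition $\sigma<2$ and the mapping is affine, or analytic and monotone, then the whole sequence converges to a solution. Without the penalty, this conclusion remains true for feasible linear problems with a psd-plus matrix. It fails for a monotone linear problem in four variables that has a unique, nondegenerate solution.

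**Keywords:** nonlinear complementarity problem, Gauss-Newton method, nonmonotone line search, $P_*$-function, unbounded level sets.

## 1. Introduction

Given a continuously differentiable mapping $F:\mathcal R^n\to\mathcal R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

The problem is *feasible* if some $\hat x$ satisfies $\hat x\ge0$ and $F(\hat x)\ge0$. It is *strictly feasible* if both inequalities can be made strict.

One family of Newton-type methods decreases a fixed merit function, usually built from the Fischer-Burmeister (FB) function (e.g., [11, 20]). Dong [4] proposed a damped Gauss-Newton method of this kind with a nonmonotone line search. The global theorem of [4] says that accumulation points, if there are any, are stationary. Their existence is obtained there for uniform $P$-functions, whose merit function has bounded level sets. Other guarantees in this family also rest on bounded level sets. They assume strong monotonicity [9], an $R_0$ condition [7], or, for the penalized FB function of Chen, Chen and Kanzow [3], monotonicity together with strict feasibility. Conditions under which unbounded stationary sequences are minimizing are studied in [8].

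A second family regularizes the problem during the iteration. Sun's method [19] has bounded iterates for $P_0$-functions with a nonempty bounded solution set, and for solvable monotone Lipschitz problems. The method of Solodov and Svaiter [18], which uses linear complementarity subproblems, converges for solvable monotone problems. Zhao and Li [24] treat solvable linear $P_*$ problems. These results assume that a solution exists. Lee and Wright [14] recently analysed a regularized Newton method for generalized equations without assuming an accumulation point, but they require an error bound and a small initial residual.

In this paper, we show that descent on one fixed merit function needs only feasibility. Write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The mapping $F$ is a *$P_*$-function* if there is $K\ge1$ such that, for all $x,y\in\mathcal R^n$,

$$\sum_{i=1}^n(t_i)_-\le K\sum_{i=1}^n(t_i)_+,\qquad t_i=(x_i-y_i)(F_i(x)-F_i(y)). \tag{2}$$

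This is the usual $P_*(\kappa)$ condition with $K=1+4\kappa$. It covers monotone mappings, Lipschitz uniform $P$-functions, and affine mappings with a sufficient matrix [12, 22].

We keep the steps of Dong's method, which solves one linear system per iteration, and allow the penalized FB function in place of the FB function. The damping parameter is bounded and is at least a multiple of the power $\sigma$ of the residual. We prove the following.

* With the penalty, the residual tends to zero for every feasible $P_*$ problem and every starting point (Theorem 3.1). We assume no solution, strictly feasible point, Lipschitz constant or error bound.
* If moreover $\sigma<2$ and $F$ is affine, or analytic and monotone, then the iterates converge to a solution with at least a power rate (Theorem 3.2). The solution set may be unbounded and degenerate.
* For $\sigma<2$, the unchanged method of [4] converges for every feasible linear problem with a psd-plus matrix (Theorem 3.3). However, it diverges from an open set of starting points on a strictly feasible monotone linear problem (Theorem 4.1). Thus the penalty cannot be dropped from the first two results.

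We know of no earlier Newton-type method with the first guarantee. For a general $P_*$-function we do not claim that the iterates converge, even when a solution exists. Under feasibility alone they need not converge (Example 4.1).

## 2. A penalized nonmonotone damped Gauss-Newton method

### 2.1 The reformulation of the NCP

Fix $\theta\ge0$. For $(a,b)\in\mathcal R^2$ put $\rho=\sqrt{a^2+b^2}$ and

$$\phi_0(a,b)=a+b-\rho,\qquad \phi(a,b)=\phi_0(a,b)+\theta a_+b_+. \tag{3}$$

For $\theta=0$ this is the function used in [4], up to a sign that does not affect the iterates. For $\theta>0$ it is a positive multiple of the function of [3]. Define

$$H_i(x)=\phi(x_i,F_i(x))\quad(i=1,\dots,n),\qquad \psi(x)=\tfrac12\|H(x)\|^2.$$

The zeros of $H$ are the solutions of (1). Let $\Gamma(a,b)$ be the set of pairs

$$(\alpha,\beta)=(1-\xi+\theta s\,b_+,\ 1-\zeta+\theta t\,a_+).$$

Here $(\xi,\zeta)=(a,b)/\rho$ if $\rho>0$, and $(\xi,\zeta)$ is any point of the closed unit disc if $\rho=0$. The numbers $s$ and $t$ are subgradients of $(\cdot)_+$ at $a$ and $b$. Where $\phi\ne0$, the function $\phi$ is smooth and $\Gamma=\{\nabla\phi\}$. Put

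$$\mathcal V(x)=\{\mathrm{diag}(\alpha_i)+\mathrm{diag}(\beta_i)F'(x):\ (\alpha_i,\beta_i)\in\Gamma(x_i,F_i(x))\}.$$

Part (a) of the next lemma is from [3], and part (b) is from [21].

**Lemma 2.1.** (a) *The Clarke Jacobian satisfies $\partial H(x)\subseteq\mathcal V(x)$. The function $\psi$ is continuously differentiable, and $\nabla\psi(x)=V^TH(x)$ for $V\in\mathcal V(x)$. If $F'$ is locally Lipschitz, then $H$ is strongly semismooth.*

(b) *The number $\phi_0(a,b)$ has the sign of $\min\{a,b\}$, and*
$$\tfrac12|\min\{a,b\}|\le|\phi_0(a,b)|\le4|\min\{a,b\}|.$$

In particular, $|\phi|=|\phi_0|+\theta a_+b_+$.

**Lemma 2.2.** (a) *Every $(\alpha,\beta)\in\Gamma(a,b)$ satisfies $\alpha\ge0$, $0\le\beta\le2+\theta a_+$ and $\alpha+\beta>0$. If $\phi(a,b)\neq0$, then*

$$\alpha\beta\ge\frac{\phi_0(a,b)^2}{2\rho^2}+\theta^2a_+b_+>0. \tag{4}$$

(b) *The gradient of $\phi^2$ is Lipschitz on bounded sets, and is globally Lipschitz if $\theta=0$. Hence $\nabla\psi$ is Lipschitz on bounded sets if $F$ is analytic. It is globally Lipschitz if $F$ is affine and $\theta=0$.*

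**Proof.** The first assertions follow from the definition of $\Gamma$, and (4) follows from the identity $2(\rho-a)(\rho-b)=\phi_0^2$.

For (b), the gradient of $\phi^2/2$ is continuous and vanishes on the two nonnegative half-axes. Elsewhere its derivative is $\nabla\phi\nabla\phi^T+\phi\nabla^2\phi$. Since $|\phi|\le4\rho+\theta\rho^2$ and $\|\nabla^2\phi\|\le1/\rho+\theta$, this derivative is bounded on bounded sets. It is bounded everywhere when $\theta=0$. □

### 2.2 The algorithm

For $\theta=0$, the following is Algorithm NDGNM of [4]. Its line search is of the type introduced in [23]. We write $r_k=\|H(x^k)\|$ and $\psi_k=\psi(x^k)$.

**Algorithm NDGNM($\theta$)**

**Step 1.** Fix $\gamma\in(0,1/2)$, $\eta,\tau\in(0,1)$, $\sigma\ge0$, $\underline\mu,\bar\mu>0$ and $x^0\in\mathcal R^n$, with $\underline\mu r_0^\sigma\le\bar\mu$. Put $R_0=\psi_0$ and $k=0$.

**Step 2.** Stop if $\nabla\psi(x^k)=0$. Otherwise take $V_k\in\partial H(x^k)$, $\tau_k\in[\tau,1]$ and $\mu_k$ with

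$$\underline\mu\,r_k^\sigma\le\mu_k\le\bar\mu. \tag{5}$$

**Step 3.** Solve $(V_k^TV_k+\mu_kI)d_k=-\nabla\psi(x^k)$, and put $D_k=-\nabla\psi(x^k)^Td_k$.

**Step 4.** Let $\lambda_k$ be the largest $\lambda\in\{1,\eta,\eta^2,\dots\}$ with

$$\psi(x^k+\lambda d_k)\le R_k-\gamma\lambda D_k. \tag{6}$$

**Step 5.** Put $x^{k+1}=x^k+\lambda_kd_k$ and $R_{k+1}=(1-\tau_k)R_k+\tau_k\psi_{k+1}$. Increase $k$ by one and return to Step 2.

We shall see that $r_k\le r_0$. So (5) covers both explicit rules in [4, Theorem 3.1], namely damping between two positive constants and damping proportional to $r_k^\sigma$.

For $H=H(x)$, $V\in\mathcal V(x)$ and $\mu>0$, let

$$D(x,V,\mu)=H^TV(V^TV+\mu I)^{-1}V^TH,$$

so that $D_k=D(x^k,V_k,\mu_k)$. Diagonalizing $V^TV$ shows that $D$ is nonincreasing in $\mu$ and that $\mu D$ is nondecreasing in $\mu$. The Cauchy-Schwarz inequality gives

$$D(x,V,\mu)\ge\frac{(H^TVp)^2}{\|Vp\|^2+\mu\|p\|^2}\qquad\text{for all }p\ne0. \tag{7}$$

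Moreover, $D_k=\|V_kd_k\|^2+\mu_k\|d_k\|^2\le r_k^2$. Hence

$$\|d_k\|\le\frac{r_k}{\sqrt{\mu_k}},\qquad \|x^{k+1}-x^k\|\le\frac{\lambda_kD_k}{\sqrt{\mu_kD_k}}. \tag{8}$$

The next theorem holds for any continuously differentiable $F$. Parts (a) and (c) follow the arguments of [4].

**Theorem 2.1.** *Algorithm NDGNM($\theta$) is well defined. If it does not stop, then the following hold.*

(a) *We have $\psi_k\le R_k\le\psi_0$ and*

$$R_k-R_{k+1}\ge\tau(R_k-\psi_{k+1})\ge\tau\gamma\lambda_kD_k. \tag{9}$$

*Thus $R_k$ and $\psi_k$ have a common limit $R^*\ge0$, and $\sum_k\lambda_kD_k<\infty$.*

(b) *If $\nabla\psi$ is $L$-Lipschitz on the segment $[x^k,x^k+d_k]$, then $\lambda_k\ge\min\{1,2\eta(1-\gamma)\mu_k/L\}$.*

(c) *$D_k\to0$ along every bounded subsequence of $\{x^k\}$. Every accumulation point of $\{x^k\}$ is stationary for $\psi$.*

**Proof.** Suppose that $\psi_k\le R_k\le\psi_0$ and $\nabla\psi(x^k)\ne0$. Then (5) can be satisfied, $D_k>0$, and (6) holds for small $\lambda$. Step 5 gives (9) and $\psi_{k+1}\le R_{k+1}\le R_k$. Induction shows that the algorithm is well defined and that (a) holds.

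If $\lambda_k<1$, then $t_k=\lambda_k/\eta$ violates (6), and so

$$\psi(x^k+t_kd_k)-\psi_k+t_kD_k>(1-\gamma)t_kD_k. \tag{10}$$

In (b), the left side is at most $Lt_k^2\|d_k\|^2/2\le Lt_k^2D_k/(2\mu_k)$. This gives the stated bound.

For (c), if $R^*=0$, then $D_k\le r_k^2\to0$. If $R^*>0$, then $\{d_k\}$ is bounded by (5) and (8). Suppose that $D_k$ stays away from zero on a bounded subsequence. Then $\lambda_k\to0$ on it. By uniform continuity of $\nabla\psi$ on bounded sets, the left side of (10) is $o(t_k)$, a contradiction. Stationarity follows from $\|\nabla\psi(x^k)\|^2\le(\|V_k\|^2+\bar\mu)D_k$. □

## 3. Convergence analysis

Below, $c$ and $C$ denote positive constants that may change from line to line. All iterates lie in the level set $\mathcal L=\{x:\|H(x)\|\le r_0\}$. This set may be unbounded, but the penalty keeps the complementarity products bounded on it.

**Lemma 3.1.** *Let $\theta>0$, let $F$ be a $P_*$-function, and let $\hat x$ be feasible.*

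(a) *The functions $x_iF_i(x)$ and $t_i(x)=(x_i-\hat x_i)(F_i(x)-F_i(\hat x))$ are bounded on $\mathcal L$.*

(b) *For each $\varepsilon>0$ there is $\omega>0$ such that $\alpha\beta\ge\omega$ whenever $x\in\mathcal L$, $|H_i(x)|\ge\varepsilon$ and $(\alpha,\beta)\in\Gamma(x_i,F_i(x))$.*

**Proof.** Let $x\in\mathcal L$, $(a,b)=(x_i,F_i(x))$ and $(\hat a,\hat b)=(\hat x_i,F_i(\hat x))$. Lemma 2.1(b) gives $a,b\ge-2r_0$ and $a_+b_+\le r_0/\theta$. Hence $ab\le\max\{r_0/\theta,4r_0^2\}$. Since $\hat a,\hat b\ge0$,

$$t_i(x)=ab-a\hat b-\hat ab+\hat a\hat b\le ab+2r_0(\hat a+\hat b)+\hat a\hat b. \tag{11}$$

So every $t_i$ is bounded above on $\mathcal L$. By (2), every $t_i$ is then bounded below. By (11), so is $ab$. This proves (a).

For (b), either $\theta a_+b_+\ge\varepsilon/2$ or $|\phi_0(a,b)|\ge\varepsilon/2$. In the first case, (4) gives $\alpha\beta\ge\theta\varepsilon/2$. In the second case, $\varepsilon/8\le|\min\{a,b\}|\le2r_0$. As $|ab|\le C$, we get $\rho\le2r_0+8C/\varepsilon$. Then (4) gives $\alpha\beta\ge\varepsilon^2/\big(8(2r_0+8C/\varepsilon)^2\big)$. □

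The next lemma supplies a vector to insert in (7). Its proof adapts the estimate for Newton directions used in interior point methods for $P_*$ matrices [12].

**Lemma 3.2.** *Let $\theta\ge0$ and let $F$ be a $P_*$-function. Suppose that $H=H(x)\ne0$, and let $V\in\mathcal V(x)$ have coefficients $(\alpha_i,\beta_i)$. Choose $j$ with $|H_j|=\|H\|_\infty$. Then there is $p\in\mathcal R^n$ with*

$$|H^TVp|\ge\frac{\|H\|}{2\sqrt n},\qquad \|Vp\|\le\frac32,\qquad \|p\|\le\frac{\sqrt n\,K(2+\theta\|x\|)}{2\alpha_j\beta_j}.$$

*In particular, every stationary point of $\psi$ solves the NCP.*

**Proof.** Put $B=\mathrm{diag}(\beta_i)$, $\ell=2+\theta\|x\|$, $\omega=\alpha_j\beta_j$ and $\varepsilon=\omega/(nK\ell^2)$. By Lemma 2.2, $\|B\|\le\ell$ and $\omega>0$.

Suppose that $(V+\varepsilon B)p=se_j$ for some $s\in\mathcal R$, where $e_j$ is the $j$th unit vector. Put $w=F'(x)p+\varepsilon p$. For $i\ne j$ we have $\alpha_ip_i+\beta_iw_i=0$, so $p_iw_i\le0$. Row $j$ reads $\alpha_jp_j+\beta_jw_j=s$, so $p_jw_j\le s^2/(4\omega)$.

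Apply (2) to $x+hp$ and $x$, divide by $h^2$, and let $h\to0$. The inequality in (2) then holds for the numbers

$$t_i=p_i(F'(x)p)_i=p_iw_i-\varepsilon p_i^2.$$

Since $t_i\le-\varepsilon p_i^2$ for $i\ne j$, this forces $t_j\ge0$ and

$$\varepsilon\sum_{i\ne j}p_i^2\le Kt_j\le\frac{Ks^2}{4\omega}-\varepsilon p_j^2.$$

Thus $\varepsilon\|p\|^2\le Ks^2/(4\omega)$. The case $s=0$ shows that $V+\varepsilon B$ is nonsingular.

Now let $p$ be the solution for $s=1$. It satisfies the stated bound on $\|p\|$, and therefore

$$\|Vp-e_j\|=\varepsilon\|Bp\|\le\frac1{2\sqrt n}.$$

The other two bounds follow, because $|H_j|\ge\|H\|/\sqrt n$. Finally, $\nabla\psi(x)^Tp=H^TVp\neq0$. □

The bound on $p$ grows only linearly in $\|x\|$. As with Cerami's condition in critical point theory [2], this prevents escape to infinity at a positive level of $\psi$.

**Theorem 3.1** (Global convergence of the residual)**.** *Let $\theta>0$, let $F$ be a continuously differentiable $P_*$-function on $\mathcal R^n$, and let the NCP be feasible. Then, for every $x^0$, Algorithm NDGNM($\theta$) either stops at a solution or generates a sequence with*

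$$\lim_{k\to\infty}H(x^k)=0.$$

*In the latter case, $\min\{x_i^k,F_i(x^k)\}\to0$ and $(x_i^k)_+(F_i(x^k))_+\to0$ for every $i$.*

**Proof.** By Lemma 3.2, the algorithm can stop only at a solution. Suppose that it does not stop and that $R^*>0$. Then $r_k$ is bounded away from zero, and by (5) so is $\mu_k$.

Apply Lemma 3.2 at $x^k$. Since $|H_j(x^k)|\ge r_k/\sqrt n$, Lemma 3.1(b) bounds $\alpha_j\beta_j$ away from zero, uniformly in $k$. Hence (7) and $\mu_k\le\bar\mu$ give

$$D_k\ge\frac{c}{(1+\|x^k\|)^2}. \tag{12}$$

Inserting (12) in the denominator of (8), we obtain

$$1+\|x^{k+1}\|\le(1+\|x^k\|)(1+C\lambda_kD_k).$$

Since $\sum_k\lambda_kD_k<\infty$, the sequence $\{x^k\}$ is bounded. Then (12) keeps $D_k$ away from zero, which contradicts Theorem 2.1(c). So $R^*=0$. The last assertion follows from Lemma 2.1(b). □

We now turn to the iterates themselves. The following lemma is an analogue, for monotone mappings, of the representation of faithfully convex functions [17].

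**Lemma 3.3.** *Let $F$ be real analytic and monotone on $\mathcal R^n$. Then*

$$F(x)=Mx+g(Px) \tag{13}$$

*with a matrix $M$, an orthogonal projector $P$ and an analytic mapping $g:\mathcal R^n\to\mathcal R^n$. Moreover, for any $\hat x$, the vector $Px$ is bounded on every set on which $Q(x)=(x-\hat x)^T(F(x)-F(\hat x))$ is bounded.*

**Proof.** The symmetric part of $F'(y)$ is positive semidefinite. Hence

$$N=\{h:\ h^TF'(y)h=0\text{ for all }y\}=\bigcap_y\ker\big(F'(y)+F'(y)^T\big)$$

is a subspace. We claim that if $h^T(F(x+h)-F(x))=0$ for some $x$, then $h\in N$ and there is a vector $z$ with

$$F'(y)h=z,\qquad F'(y)^Th=-z\qquad\text{for all }y. \tag{14}$$

The function $t\mapsto h^TF(x+th)$ is nondecreasing, so it is constant on $[0,1]$. By analyticity it is constant on $\mathcal R$. Put $f(w)=h^T(F(x+w)-F(x))$. Monotonicity at $x+w$ and $x+th$ gives

$$w^TF(x+th)+tf(w)\le w^TF(x+w)\qquad\text{for all }w\text{ and }t. \tag{15}$$

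The choices $w=\pm e_i$ show that $\|F(x+th)\|\le C(1+|t|)$. Let $z_\pm$ be cluster points of $F(x+th)/t$ as $t\to\pm\infty$. Dividing (15) by $t$ and passing to the limits gives $-w^Tz_-\le f(w)\le-w^Tz_+$ for all $w$. Therefore $z_+=z_-=:z$ and $f(w)=-w^Tz$. This means that $F'(y)^Th=-z$ for all $y$. Since $f(h)=0$, we get $h\in N$, and (14) follows. The claim is proved.

Every $h\in N$ satisfies the hypothesis of the claim, so it satisfies (14). Let $P$ project onto $N^\perp$, and put $M=F'(0)$ and $g(x)=F(x)-Mx$. By (14), $g$ is constant along $N$, which gives (13). Also by (14), the derivative of $Q$ in a direction $h\in N$ is $-z^T(x-\hat x)+(x-\hat x)^Tz=0$. So $Q(x)=Q(\hat x+P(x-\hat x))$.

By the claim and compactness, $Q(\hat x+e)\ge c>0$ for all unit vectors $e\in N^\perp$. Monotonicity gives $Q(\hat x+te)\ge ct$ for $t\ge1$. Hence $\|P(x-\hat x)\|\le\max\{1,Q(x)/c\}$. □

Next we prove an inequality of Łojasiewicz type that is uniform on an unbounded set. Deriving such inequalities by curve selection is a classical idea (see [13]). We use the following facts from [5, 6].

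* Globally subanalytic sets include the semialgebraic sets and the graphs of analytic mappings restricted to compact balls. They are closed under first-order definitions.
* A globally subanalytic family of nonempty sets has a globally subanalytic selection.
* A globally subanalytic function $f$ on $(0,\varepsilon)$ is given, for small $r>0$, by a convergent Puiseux series with finitely many negative powers.

By the last fact, either $f$ vanishes near $0$, or $f(r)\sim f_0r^m$ with $f_0\ne0$ and $rf'(r)=(m+o(1))f(r)$. If $f$ is bounded, then $rf'(r)=O(r^\nu)$ for some $\nu>0$.

**Lemma 3.4.** *Let $\theta\ge0$, let $F$ have the form (13) with $g$ analytic, and let $\sigma\in[0,2)$ be rational. Let $X=\{x:\|Px\|\le\varrho\}$, where $\varrho>0$. There are $c,\varepsilon>0$ and $\delta\in(0,1-\sigma/2]$ such that*

$$r^\sigma D(x,V,r^\sigma)\ge c\,r^{4-2\delta} \tag{16}$$

*whenever $x\in X$, $V\in\mathcal V(x)$ and $0<r=\|H(x)\|<\varepsilon$. If $P=0$, one can take $\delta=1-\sigma/2$.*

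**Proof.** The restrictions of $F$ and $F'$ to $X$ are globally subanalytic. So the set of values of $\|H\|$ on $X$ either avoids or contains some interval $(0,\varepsilon)$. Only the second case needs a proof.

Let $\Phi(r)$ be the infimum of the left side of (16) over $x\in X$ with $\|H(x)\|=r$ and $V\in\mathcal V(x)$. Select a globally subanalytic curve $(x(r),V(r))$ of such pairs on which the left side is at most $\Phi(r)+r^4$. Since $r^4=o(r^{4-2\delta})$ for $\delta>0$, it suffices to prove (16) along this curve. Write $y(r)=F(x(r))$. Dots denote derivatives in $r$, and all limits are taken as $r\downarrow0$.

*Part 1. Construction of a vector $p$.* As $Px(r)$ is bounded, there is $\nu\in(0,1]$ with $rP\dot x=O(r^\nu)$. If $P=0$, take $\nu=1$. Call one of the functions $x_i,y_i$ *small* if it is $O(r^\nu)$. Since $|\min\{x_i,y_i\}|\le2r$, at least one member of each pair is small. A member that is not small tends to $+\infty$ after division by $r^\nu$.

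Define the linear map

$$\Lambda p=\big(Pp,\ (p_i)_{x_i\text{ small}},\ ((Mp)_i)_{y_i\text{ small}}\big),$$

which does not depend on $r$. A small function $f$ satisfies $r\dot f=O(r^\nu)$. Also $M\dot x=\dot y-g'(Px)P\dot x$, and $g'(Px)$ is bounded. Hence $\Lambda(r\dot x)=O(r^\nu)$.

Let $p$ be the orthogonal projection of $r\dot x$ onto $(\ker\Lambda)^\perp$, and put $w=F'(x)p=Mp+g'(Px)Pp$. Then $\Lambda p=\Lambda(r\dot x)$, and $\Lambda$ is injective on $(\ker\Lambda)^\perp$. It follows that

$$\|p\|+\|w\|=O(r^\nu),\qquad p_i=r\dot x_i\ \text{ if }x_i\text{ is small},\qquad w_i=r\dot y_i\ \text{ if }y_i\text{ is small}. \tag{17}$$

*Part 2. The vector $Vp$.* We show that for each $i$ there is a constant $m_i\ge1$ with

$$(Vp)_i=\alpha_ip_i+\beta_iw_i=(m_i+o(1))H_i. \tag{18}$$

Suppose first that $H_i$ vanishes for small $r$. Then each of $x_i,y_i$ is either identically zero, or is positive and has coefficient zero in $(\alpha_i,\beta_i)$. By (17), $(Vp)_i=0$. In the remaining cases $H_i\neq0$ for small $r$, so $(\alpha_i,\beta_i)=\nabla\phi(x_i,y_i)$.

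If $x_i$ and $y_i$ are both small, then $(Vp)_i=r\dot H_i$. So (18) holds with $m_i$ equal to the leading exponent of $H_i$. This exponent is at least $1$ because $|H_i|\le r$.

Suppose that $x_i$ is not small. Then $0<|y_i|\le2r\le2r^\nu$ and $x_i/r^\nu\to\infty$. From $\alpha_i\le y_i^2/(2x_i^2)+\theta|y_i|$ and (17), we get $\alpha_ip_i=o(|y_i|)$. Next, $w_i=(m_i+o(1))y_i$, where $m_i\ge1$ is the leading exponent of $y_i$. Since $y_i/x_i\to0$, both $\beta_iy_i$ and $H_i$ equal

$$y_i+\theta x_i(y_i)_++o(|y_i|).$$

Together with $|y_i|\le2|H_i|$, this proves (18). The case in which $y_i$ is not small is symmetric.

By (18), $H^TVp\ge r^2/2$ for small $r$, and $\|Vp\|=O(r)$. Now (7) and (17) give

$$r^\sigma D(x,V,r^\sigma)\ge\frac{c\,r^4}{r^{2-\sigma}+r^{2\nu}}.$$

This yields (16) with $\delta=\min\{1-\sigma/2,\nu\}$. □

We convert (16) into a length estimate by the Łojasiewicz argument [1]. A version of that argument for averaged nonmonotone rules appears in [16].

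**Lemma 3.5.** *Let $\theta\ge0$ and $\sigma<2$, and let $F$ have the form (13) with $g$ analytic. Suppose that the algorithm does not stop, that $\{Px^k\}$ is bounded, and that $r_k\to0$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, the limit $x^*$ solves the NCP, and $\|x^k-x^*\|=O(k^{-\vartheta})$ for some $\vartheta>0$. If $P=0$ and $\sigma=0$, the convergence is R-linear.*

**Proof.** Since $r_k\le r_0$, we may increase $\sigma$ and decrease $\underline\mu$ in (5), if necessary, so that $\sigma<2$ is rational and $\underline\mu\le1$. The monotonicity properties of $D$ and Lemma 3.4 give, for large $k$,

$$\mu_kD_k\ge\underline\mu\,r_k^\sigma D(x^k,V_k,r_k^\sigma)\ge c\,\psi_k^{2-\delta}. \tag{19}$$

Put $S_k=R_k^{\delta/2}$. We distinguish two cases.

*Case 1: $\psi_k\ge R_{k-1}/2$.* By (8), (9), (19) and the concavity of $t^{\delta/2}$,

$$\|x^{k+1}-x^k\|\le CR_k^{\delta/2-1}(R_k-R_{k+1})\le C(S_k-S_{k+1}).$$

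*Case 2: $\psi_k<R_{k-1}/2$.* Then (9) gives $R_k\le(1-\tau/2)R_{k-1}$. By (5), (8) and $\delta\le1-\sigma/2$,

$$\|x^{k+1}-x^k\|\le Cr_k^{1-\sigma/2}\le CS_{k-1}\le C(S_{k-1}-S_k).$$

Summation gives $\sum_{j\ge k}\|x^{j+1}-x^j\|\le CS_{k-1}$. So $x^k$ converges to a point $x^*$ with $H(x^*)=0$, and

$$\|x^k-x^*\|\le CR_{k-1}^{\delta/2}. \tag{20}$$

The sequences $\{x^k\}$ and $\{d_k\}$ are now known to be bounded. Lemma 2.2(b), Theorem 2.1(b) and $\mu_k\le\bar\mu$ give $\lambda_k\ge c\mu_k$. In Case 1, (9) and (19) then give $R_k-R_{k+1}\ge cR_{k-1}^{2-\delta}$. In Case 2, $R_{k-1}-R_k\ge\tau R_{k-1}/2$. As $\delta\le1$, in both cases

$$R_{k-1}-R_{k+1}\ge cR_{k-1}^{2-\delta}.$$

If $\delta=1$, then $R_k$ decays geometrically. This includes the case $P=0$, $\sigma=0$. If $\delta<1$, the convexity of $t^{\delta-1}$ gives $R_{k+1}^{\delta-1}-R_{k-1}^{\delta-1}\ge c(1-\delta)$, so $R_k=O(k^{-1/(1-\delta)})$. The rates now follow from (20). □

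**Theorem 3.2** (Global convergence of the iterates)**.** *Let $\theta>0$ and $\sigma<2$, and let the NCP be feasible. Assume one of the following:*

(i) *$F$ is real analytic and monotone on $\mathcal R^n$;*

(ii) *$F$ is an affine $P_*$-function.*

*Then, for every $x^0$, Algorithm NDGNM($\theta$) either stops at a solution or converges to a solution $x^*$, with $\|x^k-x^*\|=O(k^{-\vartheta})$ for some $\vartheta>0$. In case (ii) with $\sigma=0$, the convergence is R-linear.*

**Proof.** By Theorem 3.1, we may assume that the algorithm does not stop and that $r_k\to0$. In case (i), $Q=\sum_it_i$ is bounded on $\mathcal L$ by Lemma 3.1(a). So $\{Px^k\}$ is bounded by Lemma 3.3. In case (ii), (13) holds with $P=0$. In both cases Lemma 3.5 applies. □

Every solution is feasible, so the feasibility assumption in Theorem 3.2 is also necessary.

**Remark 3.1.** The local rate of [4, Theorem 3.2] is retained, by the standard argument (cf. [20]). In Theorem 3.2, let $\mu_k=\underline\mu r_k^\sigma$ with $0<\sigma<2$, and suppose that all matrices in $\partial H(x^*)$ are nonsingular. Put $e=x^k-x^*$. For large $k$, the inverses $V_k^{-1}$ are bounded, and $H(x^k)=V_ke+O(\|e\|^2)$ by strong semismoothness. Therefore

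$$e+d_k=(V_k^TV_k+\mu_kI)^{-1}\big(V_k^T(V_ke-H(x^k))+\mu_ke\big)=O\big(\|e\|^{1+\min\{1,\sigma\}}\big).$$

So $\psi(x^k+d_k)=o(\psi_k)$, while $R_k-\gamma D_k\ge(1-2\gamma)\psi_k$. Unit steps are eventually accepted. The convergence is superlinear, and it is quadratic if $\sigma\ge1$.

Finally, we consider the unchanged method of [4]. A matrix $M$ is *psd-plus* if $v^TMv\ge0$ for all $v$, and $v^TMv=0$ implies $Mv=0$. For such $v$ we also have $M^Tv=0$, since $(M+M^T)v=0$. Symmetric positive semidefinite matrices are psd-plus. Lemma 3.1 is not available for $\theta=0$, so a different argument is needed.

**Theorem 3.3** (Convergence without the penalty)**.** *Let $\theta=0$ and $\sigma<2$. Let $F(x)=Mx+q$ with $M$ psd-plus, and let the NCP be feasible. Then, for every $x^0$, Algorithm NDGNM(0) either stops at a solution or converges to a solution $x^*$, with $\|x^k-x^*\|=O(k^{-\vartheta})$ for some $\vartheta>0$. If $\sigma=0$, the convergence is R-linear.*

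**Proof.** By Lemmas 3.2 and 3.5, it suffices to rule out an infinite run with $R^*>0$. In such a run, $\mu_k$ is bounded away from zero. By Lemma 2.2(b) and Theorem 2.1(b), so is $\lambda_k$. Hence $\sum_k\|d_k\|^2<\infty$. The matrices $V_k$ are bounded, and so

$$d_k\to0,\qquad\nabla\psi(x^k)\to0,\qquad\|x^k\|^2=O(k). \tag{21}$$

Put $y^k=F(x^k)$ and $\rho_i^k=\|(x_i^k,y_i^k)\|$. Let $(\alpha_i^k,\beta_i^k)$ be the coefficients of $V_k$, and put $u_i^k=\alpha_i^kH_i(x^k)$ and $v_i^k=\beta_i^kH_i(x^k)$. The vectors $u^k,v^k$ are bounded, $u_i^kv_i^k\ge0$, and $\nabla\psi(x^k)=u^k+M^Tv^k$.

*Part 1. The sequence $H(x^k)$ converges.* Any cluster point $(\bar u,\bar v)$ of $(u^k,v^k)$ satisfies $\bar u=-M^T\bar v$ and $0\le\bar u^T\bar v=-\bar v^TM\bar v$. Thus $M\bar v=M^T\bar v=0$ and $\bar u=0$. In particular, $u^k\to0$.

Consider a subsequence on which $|H_i(x^k)|$ stays away from zero. On it $\alpha_i^k\to0$, so $x_i^k/\rho_i^k\to1$, and $\rho_i^k\to\infty$ by (4). Hence $x_i^k\to+\infty$ and $y_i^k$ is bounded. Consequently $\beta_i^k\to1$ and $H_i(x^k)-y_i^k\to0$. On a subsequence with $H_i(x^k)\to0$, both $v_i^k$ and $\min\{x_i^k,y_i^k\}$ tend to zero. So, along the whole sequence,

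$$H_i(x^k)-v_i^k\to0,\qquad \min\{x_i^k,y_i^k\}-v_i^k\to0. \tag{22}$$

Take a subsequence on which $v^k\to\bar v$ and the set $\mathcal I=\{i:x_i^k\ge y_i^k\}$ is constant. We have seen that $\bar v_i\neq0$ implies $x_i^k\to+\infty$. With (22), this gives

$$y_i^k\to\bar v_i\ \ (i\in\mathcal I),\qquad x_i^k\to\bar v_i=0\ \ (i\notin\mathcal I),\qquad\liminf x_i^k\ge0\ \ (\text{all }i). \tag{23}$$

Thus $\bar v$ lies in the subspace $N_{\mathcal I}=\{v:M^Tv=0,\ v_i=0\text{ for }i\notin\mathcal I\}$. For $v\in N_{\mathcal I}$ we have $v^Tq=v^Ty^k\to v^T\bar v$. So $\bar v$ is the orthogonal projection of $q$ onto $N_{\mathcal I}$.

It follows that $\{v^k\}$ has finitely many cluster points. Also $v^{k+1}-v^k\to0$, by Lemma 2.2(b) and (21). Hence the whole sequence $v^k$ converges to some $\bar v$. By (22), $H(x^k)\to\bar v$, and $\bar v\ne0$ because $R^*>0$.

*Part 2. We have $\bar v^Tx^k\to-\infty$.* Step 3 gives $\mu_kd_k=-V_k^T(H(x^k)+V_kd_k)$. Since $M\bar v=0$ and $H(x^k)+V_kd_k\to\bar v$, for large $k$ we obtain

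$$\mu_k\bar v^Td_k=-\sum_i\alpha_i^k\bar v_i\big(H(x^k)+V_kd_k\big)_i\le-\frac12\sum_i\alpha_i^k\bar v_i^2.$$

If $\bar v_i\ne0$, then (4), $\beta_i^k\le2$ and (21) give $\alpha_i^k\ge c/k$. So $\bar v^Tx^{k+1}\le\bar v^Tx^k-c/k$ for large $k$. Summing proves the assertion.

*Part 3. The contradiction.* Take a subsequence as in (23), and consider the linear system

$$z\ge0,\qquad z_i=0\ \ (i\notin\mathcal I),\qquad F_i(z)=\bar v_i\ \ (i\in\mathcal I).$$

Its violation at $x^k$ tends to zero. The right-hand sides for which a linear system is solvable form a closed set, so this system is solvable. By Hoffman's bound [10], the distance to its solution set is at most a constant times the violation. Hence it has solutions $z^k$ with $z^k-x^k\to0$. For a feasible $\hat x$, monotonicity and $(z^k)^TF(\hat x)\ge0$ give

$$\bar v^Tz^k=(z^k)^TF(z^k)\ge\hat x^T\big(F(z^k)-F(\hat x)\big).$$

The right side is bounded below, because $\hat x\ge0$ and $F_i(z^k)\ge-2r_0-o(1)$. This contradicts Part 2. □

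## 4. Examples

This section gives two exact examples that mark the limits of the results above.

The first shows that $\theta>0$ is needed in Theorems 3.1 and 3.2. It also shows that psd-plus cannot be weakened to positive semidefinite in Theorem 3.3. Let $F(x)=Mx+q$ with

$$M=\begin{pmatrix}0&0&-3&-3\\0&0&-100&-600\\3&100&0&0\\3&600&0&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\1600.01\\1\\1\end{pmatrix}. \tag{24}$$

The matrix is skew-symmetric and $q>0$, so the problem is monotone and strictly feasible. Since $x^TF(x)=q^Tx$, its only solution is $x^*=0$. This solution is strictly complementary, and $\partial H(0)=\{I\}$ when $\theta=0$.

**Theorem 4.1** (Divergence without the penalty)**.** *Let $F$ be given by (24), and fix $\underline\mu>0$ and $\sigma\ge0$. There is a nonempty open set of starting points from which every run of Algorithm NDGNM(0) satisfies $\|H(x^k)\|\ge3$ for all $k$ and $\|x^k\|\to\infty$.*

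**Proof.** Let $G(x)=(F_1(x),F_2(x),x_3,x_4)^T$. This affine mapping depends only on $(x_3,x_4)$. At $(x_3,x_4)=(-2,3)$ it takes the value $h=(-1,\,0.01,\,-2,\,3)^T$. Its Jacobian $J$ satisfies $J^Th=0$. Therefore

$$\|G(x)\|^2=\|h\|^2+\|G(x)-h\|^2. \tag{25}$$

Let $\Omega=\{x:x_1\ge T,\ 100x_2\ge17x_1\}$. On $\Omega$, each of $x_1,x_2,F_3,F_4$ is at least $0.17T$. For bounded $b$ and $a\to+\infty$,

$$\phi_0(a,b)=b+O(1/a),\qquad\partial_a\phi_0=\big(1+O(a^{-2})\big)\frac{b^2}{2a^2},\qquad\partial_b\phi_0=1+O(1/a). \tag{26}$$

The same formulas hold with the two arguments exchanged. From now on, $O$ and $o$ refer to $T\to\infty$ and are uniform in $x^0$ and $k$.

Take $x^0$ in the interior of $\Omega$ with $\|(x_3^0+2,\,x_4^0-3)\|<1/T$. By (26), $r_0^2=\|h\|^2+O(1/T)$. We show by induction that $x^k\in\Omega$ for all $k$, provided that $T$ is large.

Suppose that $x=x^k\in\Omega$. Since $r_k\le r_0$, the numbers $\min\{x_i,F_i(x)\}$ are bounded, so they are the components of $G(x)$. By (26), $H(x)=G(x)+O(1/T)$ and $V_k=J+O(1/T)$. Then (25) gives $G(x)=h+o(1)$ and $H(x)=h+o(1)$. In particular, $r_k\ge3$. By Lemma 3.2 the algorithm does not stop, and $\mu_k\ge\underline\mu$ by (5).

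Since $J^Th=0$, we have $\nabla\psi(x)=o(1)$. Hence $d_k=o(1)$ and $H(x)+V_kd_k=h+o(1)$. The first two columns of $V_k$ are

$$(\alpha_1,\,0,\,3\beta_3,\,3\beta_4)^T\quad\text{and}\quad(0,\,\alpha_2,\,100\beta_3,\,600\beta_4)^T.$$

By (26),

$$\alpha_i=(1+o(1))\frac{h_i^2}{2x_i^2}\ \ (i=1,2),\qquad \beta_i=(1+o(1))\frac{h_i^2}{2F_i(x)^2}\ \ (i=3,4).$$

Put $s=100x_2/x_1\ge17$, so that $F_3(x)=1+(3+s)x_1$ and $F_4(x)=1+3(1+2s)x_1$. Let $\Delta_1,\Delta_2$ be the first two components of $d_k$. The identity $\mu_kd_k=-V_k^T(H(x)+V_kd_k)$ yields

$$2\mu_kx_1^2\,\Delta_1=1+\frac{24}{(3+s)^2}-\frac{9}{(1+2s)^2}+o(1), \tag{27}$$

$$2\mu_kx_1^2\cdot100\Delta_2=-\frac1{s^2}+\frac{80000}{(3+s)^2}-\frac{180000}{(1+2s)^2}+o(1). \tag{28}$$

For large $T$, the right side of (27) lies in $[0.9,1.1]$ for all $s\ge17$. So $x_1$ increases.

If $17\le s\le18$, the right side of (28) is at least

$$-\frac1{289}+\frac{80000}{441}-\frac{180000}{1225}+o(1)>34>17\times1.1.$$

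In this case $100x_2-17x_1$ increases. If $s>18$, then $100x_2-17x_1>T$, and a step of length $o(1)$ keeps this quantity positive. In both cases $x^{k+1}\in\Omega$, which completes the induction.

Finally, $\lambda_k$ is bounded away from zero by Lemma 2.2(b) and Theorem 2.1(b). So (27) and $\mu_k\le\bar\mu$ give $x_1^{k+1}\ge x_1^k+c/(x_1^k)^2$. Hence $x_1^k\to\infty$. □

By Theorem 3.2, every choice of $\theta>0$ and $\sigma<2$ restores convergence on (24) from all starting points.

The second example shows that the conclusion of Theorem 3.1 cannot be strengthened to boundedness of the iterates. That a feasible monotone problem may have no solution was observed by Megiddo [15].

**Example 4.1.** Let $s(x)=(e^{-x_1}-x_2)_+$, and let $F$ be the gradient of the convex $C^2$ function $s(x)^3/3+2x_2$. That is,

$$F(x)=\big(-e^{-x_1}s(x)^2,\ 2-s(x)^2\big)^T.$$

Then $F$ is monotone, and $(0,1)^T$ is feasible. For $x\ge0$ we have $F_2(x)\ge1$, so a solution would have $x_2=0$. But then $F_1(x)=-e^{-3x_1}<0$. Hence the problem has no solution, and $\|x^k\|\to\infty$ by Theorem 2.1(c) and Lemma 3.2. Nevertheless, for $\theta>0$, Theorem 3.1 shows that the stopping test $\|H(x^k)\|\le\varepsilon$ is met after finitely many iterations, for every $\varepsilon>0$ and every $x^0$.
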